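\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\tr}{trace}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\sym}{\mathbb S}
\newcommand{\New}{\mathcal N}

\begin{document}

\title{The semi-smooth Newton method without line search can cycle near every correlation matrix of sufficiently low rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study two iterations without line search for the nearest correlation matrix problem. The data are a correlation matrix $C$ plus noise of small size $\alpha$, and both iterations use the standard unit-diagonal starting point. For the semi-smooth Newton method and each $p\geq3$, we prove that there is a constant $\rho_p>0$ with the following property: arbitrarily close to \emph{every} $n\times n$ correlation matrix of rank at most $\rho_pn$, there is an open set of data on which the iterates converge to a cycle of period $p$. The constant $\rho_p$ cannot exceed $1/2$, and no cycle of period two consists of nonsingular matrices. We then consider the diagonal iteration of Armijo, Bello-Cruz and Haeser. For a class of matrices $C$ that includes the all-ones matrix of any order $n\geq3$, and for an open set of noise directions, it converges only linearly, with rate $1-\Theta(\alpha)$. Hence it can need $\Omega(1/\varepsilon)$ iterations to reach a residual $\varepsilon$, already for $n=3$.

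\medskip
\noindent\textbf{Keywords:} Nearest correlation matrix, semi-smooth Newton method, cycling, lower bounds.
\end{abstract}

\section{Introduction}

Let $G$ be a real symmetric $n\times n$ matrix with unit diagonal, and consider the nonlinear system
\begin{equation}\label{eq:F}
F_G(y):=\diag\big((G+\Diag y)_+\big)-e=0,\qquad y\in\R^n,
\end{equation}
where $X_+$ is the projection of $X$ onto the positive semidefinite cone $\sym^n_+$ and $e$ is the all-ones vector. If $\overline y$ solves \eqref{eq:F}, then $(G+\Diag\overline y)_+$ solves the nearest correlation matrix problem \cite{Higham,Malick}:
\begin{equation}\label{eq:ncm}
\begin{matrix}
\min & \frac12\|X-G\|^2,\\
\text{s.t.} & \diag(X)=e,\quad X\in\sym^n_+.
\end{matrix}
\end{equation}
The diagonal of $G$ has no effect on the solution of \eqref{eq:ncm}, so nothing is lost by normalizing it. The standard starting point is then $y^0=0$.

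Armijo, Bello-Cruz and Haeser \cite{ABH} treat \eqref{eq:ncm} as a projection equation. With $X^k=G+\Diag y^k$, their semi-smooth Newton method determines $y^{k+1}$ from $\diag(V(X^k)X^{k+1})=e$, where $V(X^k)$ is a Clarke Jacobian of the projection. Since $V(X)X=X_+$, this is
\begin{equation}\label{eq:newton}
y^{k+1}=y^k-H(X^k)^{-1}F_G(y^k),\qquad H(X)h:=\diag\big(V(X)\Diag h\big).
\end{equation}
It is also the method of Qi and Sun \cite{QS} with exact linear solves and no line search. In their implementation, the authors of \cite{ABH} replace $V(X)$ by left multiplication by the orthogonal projector $\Pi(X)$ onto the positive eigenspace of $X$. This gives the \emph{diagonal iteration} \cite[Eq.~(28)]{ABH},
\begin{equation}\label{eq:diag}
y^{k+1}=y^k-D(X^k)^{-1}F_G(y^k),\qquad D(X):=\Diag\big(\diag\Pi(X)\big).
\end{equation}

Qi and Sun proved that \eqref{eq:newton} converges quadratically near the solution, and they obtained global convergence by adding a line search; see also \cite{BH}. In \cite{ABH} the line search is switched off for the experiments, where it had little effect, and convergence with full steps is referred to Theorems 4.2 and 4.3 of that paper. Those theorems require an operator at distance less than one from the identity. With equality constraints the operator has a zero diagonal block, so they do not apply. The experiments in \cite{ABH} also lead the authors to suggest that \eqref{eq:diag} may be the better method for large problems with little noise, such as
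\begin{equation}\label{eq:noise}
G=C+\alpha R,\qquad C\text{ a correlation matrix},\quad \alpha>0\text{ small}.
\end{equation}

For data \eqref{eq:noise} the starting point is within $O(\alpha)$ of the solution, so this is the natural regime in which to seek guarantees for full steps. We show that both iterations can behave badly there when $C$ has low rank. For each $p\geq 3$ we construct one matrix $G_p$ such that \eqref{eq:newton} converges to a cycle of period $p$ for
\begin{equation}\label{eq:universal}
G=(1-\alpha)C+\alpha\,(G_p\oplus\Id),
\end{equation}
whenever $\operatorname{rank}(C)/n$ is below a constant depending only on $p$ and $\alpha$ is small enough, depending on $C$ and $p$ (Theorem~\ref{thm:main}). This covers every sample correlation matrix computed from sufficiently few observations relative to $n$, and the failure survives small perturbations of $G$. For the diagonal iteration we give open sets of data on which the number of iterations needed for a fixed relative accuracy grows like $1/\alpha$ (Theorem~\ref{thm:diag}). In particular, \eqref{eq:diag} is not in general locally quadratically convergent, although it is described that way in the introduction of \cite{ABH26}.

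The closest earlier examples concern polyhedral cones. Cycles of semi-smooth Newton methods are known for complementarity problems with a P-matrix \cite{BG}, for bound-constrained quadratic programs \cite{CHR}, and for the equation $x^++Tx=b$ \cite{ABH23}. Cycling in polyhedral projection is discussed in \cite{DFL}. The examples of \cite{BG,CHR,ABH23} come from a suitable choice of the linear operator. In \eqref{eq:ncm} the Hessian and the constraints are fixed, and we also fix the starting point, so only $G$ can be chosen. We know of no earlier example of cycling for \eqref{eq:newton}.

After the preliminaries, Section~\ref{sec:limit} describes the limit of \eqref{eq:F} as $\alpha\to0$. Section~\ref{sec:cycles} constructs explicit cycles and transfers them to all matrices of low rank. Section~\ref{sec:sharp} shows that restrictions on the period and on the rank are necessary. Section~\ref{sec:diag} treats the diagonal iteration.

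\subsection{Notations and preliminaries}

We write $\sym^n$ for the real symmetric matrices of order $n$ and $\sym^n_0$ for those with zero diagonal. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|_2$ the operator norm. The entrywise and Kronecker products are $\circ$ and $\otimes$. We put $X_-=X_+-X\succeq0$, so that
\[
F_G(y)=y+\diag\big((G+\Diag y)_-\big).
\]

The projection is differentiable exactly at the nonsingular matrices, and it is analytic there. Let $X=U\Diag(\lambda)U^T$ be nonsingular, with $U$ orthogonal. Then $V(X)Z=U(\Omega\circ U^TZU)U^T$, where $\Omega$ is symmetric and
\[
\Omega_{ab}=1\ \text{ if }\lambda_a,\lambda_b>0,\qquad
\Omega_{ab}=\frac{\lambda_a}{\lambda_a-\lambda_b}\ \text{ if }\lambda_a>0>\lambda_b,\qquad
\Omega_{ab}=0\ \text{ if }\lambda_a,\lambda_b<0;
\]
see \cite{SS,QS}. In particular, $0\preceq V(X)\preceq\Id$. With $\tilde h=U^T\Diag(h)U$, we have
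\begin{equation}\label{eq:forms}
h^TH(X)h=\sum_{a,b}\Omega_{ab}\tilde h_{ab}^2,\qquad
h^TD(X)h=\sum_{a:\,\lambda_a>0}\ \sum_b\tilde h_{ab}^2 .
\end{equation}

Besides the contraction mapping principle and the mean value theorem for Lipschitz maps \cite[Proposition 2.6.5]{Clarke}, we use the following result. It is needed only to exclude period two.

\begin{theorem}[Tracial joint spectral measure \cite{Hein}]\label{thm:hein}
For $A,B\in\sym^n$ there is a positive measure $\nu$ on $\R^2$ such that
\[
\|(xA+yB)_+\|^2=\int (xa+yb)_+^2\,d\nu(a,b)\qquad\text{for all }x,y\in\R.
\]
\end{theorem}

This is the case $f(t)=t_+^2$ of Hein\"avaara's identity $\tr \hat f(xA+yB)=\int f(xa+yb)\,d\mu_{A,B}$, where $\hat f(x)=\int_0^1f(xt)\frac{1-t}{t}\,dt$. Here $\hat f=f/6$ and $\nu=6\mu_{A,B}$.

\section{On the projection equation in the low noise limit}\label{sec:limit}

We now rescale equation \eqref{eq:F} and show that attracting cycles of the limit equation persist for $\alpha>0$. Fix a correlation matrix $C$. Let $\Pi=\Pi(C)$ and $Q=\Id-\Pi$ be the projectors onto its range and its kernel. For $R\in\sym^n_0$ and $\alpha>0$, define
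\[
\Phi_{\alpha,R}(w)=\alpha^{-1}F_{C+\alpha R}(\alpha w),
\]
and put
\begin{equation}\label{eq:limit}
\Phi_{0,R}(w)=w+\diag\big(Y_R(w)_-\big),\qquad Y_R(w)=\Pi+Q(R+\Diag w)Q.
\end{equation}
The pointwise convergence $\Phi_{\alpha,R}\to\Phi_{0,R}$ is the known formula for the directional derivative of the projection \cite{SS}. We also need convergence of derivatives.

\begin{lemma}\label{lem:limit}
Suppose that $Y_{R^*}(w^*)$ is nonsingular. Then the following hold for $(\alpha,R,w)$ near $(0,R^*,w^*)$.
\begin{enumerate}
\item[\bf(i)] There is a nonsingular symmetric matrix $Y$, analytic in $(\alpha,R,w)$ and equal to $Y_R(w)$ at $\alpha=0$, such that for $\alpha>0$ the matrix $X=C+\alpha(R+\Diag w)$ is nonsingular, $X_-=\alpha Y_-$ and $\Pi(X)=\Pi(Y)$.
\item[\bf(ii)] The map $(\alpha,R,w)\mapsto\Phi_{\alpha,R}(w)$, $\alpha\geq0$, is the restriction of an analytic map.
\item[\bf(iii)] $\Phi_{0,R}'(w)\succeq\Id-Q\circ Q\succ0$.
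\end{enumerate}
\end{lemma}

\begin{proof}
For $X$ near $C$, let $Q(X)$ be the spectral projector for the eigenvalues of $X$ near zero. It is analytic in $X$, and $Q(C)=Q$. Put $Z=R+\Diag w$ and $X=C+\alpha Z$. Since $CQ=0$, the matrix $Q(X)XQ(X)$ vanishes at $\alpha=0$, and its derivative in $\alpha$ there is $QZQ$. Hence
\[
Y=\Id-Q(X)+\alpha^{-1}Q(X)XQ(X)
\]
extends analytically to $\alpha=0$ with value $Y_R(w)$. For $\alpha>0$, it arises from $X$ by dividing the small eigenvalues by $\alpha$ and replacing the others, which are positive, by $1$. This proves (i). Item (ii) follows because $\Phi_{\alpha,R}(w)=w+\diag(Y_-)$.

For (iii), let $W=Q\Diag(h)Q$. Differentiating the identity $Y_R(w)_-=QY_R(w)_-Q$ gives
\[
h^T\Phi'_{0,R}(w)h=\|h\|^2-\langle(\Id-V(Y_R(w)))W,W\rangle\geq\|h\|^2-\|W\|^2.
\]
Moreover,
\begin{equation}\label{eq:QQ}
\|W\|^2=h^T(Q\circ Q)h\leq\|Q\Diag h\|^2=\sum_iQ_{ii}h_i^2 .
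\end{equation}
Each $Q_{ii}$ is less than $1$, because no coordinate vector lies in the kernel of $C$.
\end{proof}

For a smooth map $\Phi$ from an open subset of $\R^d$ to $\R^d$, the Newton map $\New(w)=w-\Phi'(w)^{-1}\Phi(w)$ is defined where $\Phi'$ is invertible. When we apply this to $F_G$, $\Phi_{\alpha,R}$ or $\Phi_{0,R}$, we restrict the map to the points where the matrix being projected is nonsingular. A closed ball $\mathcal B$ of radius at most $1/4$ is called a \emph{$p$-trap} for $\Phi$ if
\begin{enumerate}
\item[(a)] $\New(0)$ is defined and lies in the interior of $\mathcal B$;
\item[(b)] $\New^p$ is defined on $\mathcal B$, maps $\mathcal B$ into its interior, and satisfies $\|(\New^p)'\|_2<1$ on $\mathcal B$;
\item[(c)] $\New^j(\mathcal B)\cap\mathcal B=\emptyset$ for $0<j<p$.
\end{enumerate}
In this case, by the contraction mapping principle, the Newton sequence started at $0$ converges to a cycle of minimal period $p$. For $p\geq2$ this cycle contains no zero of $\Phi$.

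Traps are stable under perturbation, even after adding any number of trivial equations.

\begin{lemma}[Persistence of traps]\label{lem:trap}
Let $\mathcal B$ be a $p$-trap for $\Phi$. Let $K$ be a compact neighborhood of $\{0\}\cup\bigcup_{0\leq j<p}\New^j(\mathcal B)$ contained in the domain of $\New$. There is $\eta>0$ such that, for every $\ell\geq0$, each smooth map within $\eta$ of $(w_1,w_2)\mapsto(\Phi(w_1),w_2)$ in the $C^2$ norm on
\[
K_\ell=K\times\{w_2\in\R^\ell\mid\|w_2\|\leq1/2\}
\]
has a $p$-trap.
\end{lemma}

\begin{proof}
The unperturbed Newton map is $(w_1,w_2)\mapsto(\New(w_1),0)$. The ball in $\R^{d+\ell}$ with the same center and radius as $\mathcal B$ is a trap for it. By compactness of $\mathcal B$, conditions (a)--(c) hold with positive margins independent of $\ell$. The distance from the origin, this ball and its iterates to the complement of $K_\ell$ is also bounded below independently of $\ell$.

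The derivative of a Newton map is $\New'h=(\Phi')^{-1}\Phi''[h,(\Phi')^{-1}\Phi]$. The unperturbed map, its second derivative and the inverse of its first derivative are bounded on $K_\ell$, uniformly in $\ell$. So a perturbation of size $\eta$ in $C^2$ changes the Newton map by $O(\eta)$ in $C^1$, uniformly in $\ell$. The bound and the modulus of continuity of the derivative of the unperturbed Newton map do not depend on $\ell$ either. By the chain rule, (a)--(c) persist for small $\eta$.
\end{proof}

\begin{proposition}\label{prop:transfer}
If $\Phi_{0,R^*}$ has a $p$-trap, then there are $\alpha_0>0$ and a neighborhood $\mathcal U$ of $R^*$ in $\sym^n_0$ such that $F_{C+\alpha R}$ has a $p$-trap for all $R\in\mathcal U$ and $0<\alpha<\alpha_0$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:limit} and compactness, $\Phi_{\alpha,R}\to\Phi_{0,R^*}$ in $C^2(K)$ as $(\alpha,R)\to(0,R^*)$. Lemma~\ref{lem:trap} with $\ell=0$ gives a trap for $\Phi_{\alpha,R}$. For $\alpha\leq1$, the substitution $y=\alpha w$ turns it into a trap for $F_{C+\alpha R}$.
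\end{proof}

\section{Cycles of the semi-smooth Newton method}\label{sec:cycles}

Our first goal is an exact cycle of the limit equation at one matrix of rank two. A standard symmetry reduction leaves only two unknowns, and the cycle can then be checked by hand.

\begin{theorem}[Explicit cycles]\label{thm:explicit}
For every $p\geq3$ there are a power of two $s$ and a matrix $R\in\sym^{2s}_0$ such that, for $C=\Id_2\otimes ee^T$ with $e\in\R^s$, the map $\Phi_{0,R}$ has a $p$-trap. For $p=3$ one can take $s=1024$.
\end{theorem}

\begin{proof}
\emph{Reduction to two unknowns.} Let $h_1=e,h_2,\dots,h_s$ be the columns of the Sylvester--Hadamard matrix of order $s$. The matrices $P_j=h_jh_j^T/s$ are mutually orthogonal projectors with sum $\Id$ and diagonal $e/s$. Given $B_2,\dots,B_s\in\sym^2$, put
\[
B_1=-\sum_{j\geq2}B_j,\qquad R=\sum_{j=1}^sB_j\otimes P_j\in\sym^{2s}_0.
\]
Since $\Pi=\Id_2\otimes P_1$, we have for $z\in\R^2$
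\begin{equation}\label{eq:blocks}
Y_R(z\otimes e)=\Id_2\otimes P_1+\sum_{j\geq2}(B_j+\Diag z)\otimes P_j .
\end{equation}
Define
\[
M(z)=\begin{pmatrix}z_1&30\\30&z_2\end{pmatrix}.
\]
Take $375$ of the matrices $B_2,\dots,B_s$ equal to $M(0)$, and the other $s-376$ of the form $-\Diag(c_{1j},c_{2j})$. Then $\Phi_{0,R}(z\otimes e)=s^{-1}\Psi(z)\otimes e$, where
\begin{equation}\label{eq:Psi}
\Psi(z)=\begin{pmatrix}\phi_1(z_1)\\ \phi_2(z_2)\end{pmatrix}+375\diag\big(M(z)_+\big),\qquad
\phi_i(t)=(s-375)t+\sum_j(c_{ij}-t)_+ .
\end{equation}
Every convex piecewise linear function with integer slopes, with smallest slope $1$, and equal to $(s-375)t$ for large $t$, arises as $\phi_i$. Indeed, let the $c_{ij}$ be its breakpoints, each repeated according to the jump in slope.

Suppose that $M(z)$ is nonsingular and that $z_i$ is not a breakpoint of $\phi_i$ for $i=1,2$. Then \eqref{eq:blocks} is nonsingular, and $\Phi'_{0,R}(z\otimes e)$ is invertible by Lemma~\ref{lem:limit}. The subspace $\R^2\otimes e$ is invariant under $\Phi_{0,R}$, so the Newton step is that of $\Psi$. Let $L(z,z')$ be the linearization of $375\diag(M(\cdot)_+)$ at $z$, evaluated at $z'$. The step leads from $z$ to $z'$ exactly when, for $i=1,2$,
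\begin{equation}\label{eq:step}
\text{the piece of $\phi_i$ that is active at $z_i$ takes the value $-L_i(z,z')$ at $z'_i$.}
\end{equation}
If $M(z)\prec0$, then $L(z,z')=0$. If $M(z)$ has eigenvalues $\lambda>0>\lambda'$, let $v$ be a unit eigenvector for $\lambda$, and put $u=v\circ v$ and $\delta=z'-z$. By \eqref{eq:forms},
\begin{equation}\label{eq:L}
L(z,z')=375\left[(\lambda+u^T\delta)\,u+\frac{2\lambda u_1u_2}{\lambda-\lambda'}(\delta_1-\delta_2)\begin{pmatrix}1\\-1\end{pmatrix}\right].
\end{equation}

\emph{Period three.} Consider the following points and lines, where $z^4=z^1$.
\begin{center}
\begin{tabular}{cccccc}
\toprule
$k$ & $z^k$ & eigenvalues of $M(z^k)$ & $L(z^k,z^{k+1})$ & line for $\phi_1$ & line for $\phi_2$\\
\midrule
0 & $(0,0)$ & $30,\ -30$ & $(1125,1125)$ & $600t+13275$ & $60t+315$\\
1 & $(-24,-24)$ & $6,\ -54$ & $(30,-48.75)$ & $450t+13020$ & $3t+142.05$\\
2 & $(-29,-31.1)$ & both negative & $(0,0)$ & $t+7$ & $t+87$\\
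3 & $(-7,-87)$ & $3,\ -97$ & $(-2187,-63)$ & $460t+13227$ & $t+87$\\
\bottomrule
\end{tabular}
\end{center}
All decimals are exact. We have $M(z^2)\prec0$ because $29\cdot31.1>900$. In rows $0$ and $1$ we have $u=(0.5,0.5)$, and in row $3$ we have $u=(0.9,0.1)$. In these three rows the bracket in \eqref{eq:L} equals, respectively,
\[
6u,\qquad -0.05u+0.105\,(1,-1),\qquad -6u-0.432\,(1,-1).
\]
This gives the column $L$. By substitution, each line in row $k$ takes the value $-L_i(z^k,z^{k+1})$ at $z_i^{k+1}$.

Take $s=1024$, and let $\phi_i$ be the maximum of $649t$ and the lines in its column. The largest and second largest of the lines defining $\phi_1$ have the values
\[
13275>13227,\qquad 2220>2187,\qquad -22>-30,\qquad 10007>9870
\]
at $t=0,-24,-29,-7$. For $\phi_2$, at $t=0,-24,-31.1,-87$, the values are
\[
315>142.05,\qquad 70.05>63,\qquad 55.9>48.75,\qquad 0>-118.95 .
\]
In each case the largest is the line in the corresponding row. Thus \eqref{eq:step} holds, and the Newton sequence is $z^0\to z^1\to z^2\to z^3\to z^1$.

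\emph{Longer periods.} For $p>3$, replace $z^1$ by a chain of points $(t_j,t_j)$ with
\[
-24=t_1>t_2>\dots>t_{p-2}=-24.1 .
\]
The steps leaving $z^0$, $z^2$ and $z^3$ keep their values of $L$. We build $\phi_1$ and $\phi_2$ from left to right as maxima of lines, starting with $t+7$ and $t+87$.

By \eqref{eq:step}, the line to be active at $t_j$ has a prescribed value at the nearest visited abscissa $t'<t_j$. Suppose this value is below the current maximum at $t'$. Then every large integer slope gives a line that is strictly below the current maximum on $(-\infty,t']$ and exceeds it at $t_j$ by as much as we wish. For $j=p-2$ the supposition holds: by \eqref{eq:L} the prescribed values are $-29.34375<-22$ and $48.09375<55.9$. For each subsequent line it holds if the preceding slope was chosen large enough.

The same procedure gives the line of $\phi_1$ at $-7$ and the line of $\phi_2$ at $0$, and both can be made positive at $0$. For the line of $\phi_1$ at $0$, add $140t+48$ to the line at $-7$. The added term is negative for $t\leq-7$ and positive at $0$, and it changes the value at $-24$ from $2187$ to $-1125$, as required. Finally, choose $s$ so that $s-375$ exceeds all the slopes, and include the line $(s-375)t$. It is inactive for $t\leq0$.

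\emph{Attraction.} At $z^2$ both $\phi_i$ have slope $1$, so $c_{ij}>z^2_i$ for all $i,j$. Hence all the blocks $B_j+\Diag z^2$ with $j\geq2$ are negative definite. For every $w\in\R^{2s}$ near $z^2\otimes e$, it follows that $Y_R(w)_-=-Q(R+\Diag w)Q$. So $\Phi_{0,R}$ is affine there, and its Newton map is constant there. Therefore $\New^p$ is constant near $\New(0)$, and a small ball centered at $\New(0)$ is a $p$-trap.
\end{proof}

By Proposition~\ref{prop:transfer}, iteration \eqref{eq:newton} thus fails on an open set of data of order $2048$. The next theorem removes the special structure of $C$. It rests on the observation that the limit equation at a matrix of low enough rank contains an approximate copy of any given instance of \eqref{eq:F}.

\begin{theorem}[Cycles near every matrix of low rank]\label{thm:main}
For every $p\geq3$ there is $\rho_p>0$ with the following property. Let $C$ be a correlation matrix of order $n$ and rank at most $\rho_pn$. Then there are a nonempty open set $\mathcal U\subset\sym^n_0$ and $\alpha_0>0$ such that, for $G=C+\alpha R$ with $R\in\mathcal U$ and $0<\alpha<\alpha_0$, iteration \eqref{eq:newton} started at $y^0=0$ converges to a cycle of minimal period $p$. All the matrices $X^k$ and $H(X^k)$ are nonsingular, and so are their limits along the cycle.
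\end{theorem}

\begin{proof}
By Theorem~\ref{thm:explicit} and Proposition~\ref{prop:transfer}, we can fix a matrix $G_p\in\sym^d$ with unit diagonal such that $F_{G_p}$ has a $p$-trap. Take $K$ and $\eta$ from Lemma~\ref{lem:trap} for this map. Implied constants below depend only on $G_p$ and $K$.

Let $\operatorname{rank}C\leq\rho n$, where $\rho\leq1/d$. Then $n\geq d$, and the $d$ smallest diagonal entries of $\Pi$ have sum at most $d\rho$. After a permutation, they are the first $d$. Split $\R^n=\R^d\times\R^{n-d}$ accordingly, and put $\widetilde Q=\Id_d\oplus Q_{22}$. The $i$-th column of $\Pi$ has squared norm $\Pi_{ii}$. Hence
\[
\|Q-\widetilde Q\|^2\leq2\sum_{i\leq d}\Pi_{ii}\leq2d\rho .
\]
Since $\|Q\|_2\leq1$ and $\|\widetilde Q\|_2\leq1$, we obtain
\begin{equation}\label{eq:close}
\|QZQ-\widetilde QZ\widetilde Q\|\leq2\sqrt{2d\rho}\,\|Z\|\qquad\text{for all }Z\in\sym^n.
\end{equation}

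Let $E=(G_p-\Id_d)\oplus0$ and $R^*=\Id+E-C\in\sym^n_0$. This is the direction used in \eqref{eq:universal}. As $QCQ=0$,
\[
Y_{R^*}(w)=\Id+Q(E+\Diag w)Q .
\]
Replacing $Q$ by $\widetilde Q$ gives the matrix
\[
\widetilde Y(w)=(G_p+\Diag w_1)\oplus\big(\Id+Q_{22}\Diag(w_2)Q_{22}\big).
\]
For $w\in K_{n-d}$, the second block has its spectrum in $[1/2,3/2]$. Therefore
\begin{equation}\label{eq:product}
w+\diag\big(\widetilde Y(w)_-\big)=\big(F_{G_p}(w_1),w_2\big),
\end{equation}
and the spectrum of $\widetilde Y(w)$ lies in a compact subset of $\R\setminus\{0\}$ that does not depend on $n$ or $C$.

By \eqref{eq:close}, the affine maps $Y_{R^*}$ and $\widetilde Y$ differ on $K_{n-d}$ by $O(\sqrt\rho)$, both in value and in derivative. Their derivatives have norm at most $1$. For small $\rho$, all matrices $Y$ on the segment from $\widetilde Y(w)$ to $Y_{R^*}(w)$ have their spectra in a fixed compact subset of $\R\setminus\{0\}$. For these matrices,
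\[
Y_-=-\frac1{2\pi\mathrm i}\oint_\Gamma\zeta\,(\zeta\Id-Y)^{-1}\,d\zeta ,
\]
where $\Gamma$ is a fixed contour around the negative part of that set. The resolvent is uniformly bounded on $\Gamma$ in the operator norm. Differentiating under the integral and using $\|AB\|\leq\|A\|_2\|B\|$, we find that the first three derivatives of $Y\mapsto Y_-$ are bounded, as multilinear maps for the Frobenius norm, independently of $n$.

It follows that $\Phi_{0,R^*}$ is within $O(\sqrt\rho)$ of the map \eqref{eq:product} in $C^2(K_{n-d})$. Choose $\rho=\rho_p$ so that this distance is below $\eta$. Lemma~\ref{lem:trap} gives a $p$-trap for $\Phi_{0,R^*}$, and Proposition~\ref{prop:transfer} completes the proof.
\end{proof}

The projection is differentiable at every iterate in Theorem~\ref{thm:main}, so no choice of Clarke Jacobian avoids these cycles. Entries outside $[-1,1]$ are not the cause either. For $C_{ij}=\cos(\pi(i-j)/n)$, which has rank two, all off-diagonal entries of $C+\alpha R$ lie in $(-1,1)$ when $\alpha$ is small.

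\section{Restrictions on the period and on the rank}\label{sec:sharp}

We next examine the two hypotheses of Theorem~\ref{thm:main}, beginning with $p\geq3$. For complementarity problems with a P-matrix, cycles of length two were excluded in \cite{BG}. On the semidefinite cone, Theorem~\ref{thm:hein} reduces the question to a scalar inequality.

\begin{theorem}[No cycles of period two]\label{thm:two}
Let $G\in\sym^n$ have unit diagonal, and let $y\neq y'$. Suppose that $X=G+\Diag y$, $X'=G+\Diag y'$, $H(X)$ and $H(X')$ are nonsingular. Then \eqref{eq:newton} cannot map both $y$ to $y'$ and $y'$ to $y$.
\end{theorem}

\begin{proof}
Suppose that it does. Put $h=y'-y$ and $g(t)=\frac12\|(X+t\Diag h)_+\|^2$. We have $F_G(y)=-H(X)h$ and $F_G(y')=H(X')h$, and both matrices are positive definite. Thus
\begin{equation}\label{eq:two}
g'(1)-g'(0)=h^T\big(F_G(y')-F_G(y)\big)=g''(0)+g''(1)>0 .
\end{equation}
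Theorem~\ref{thm:hein} gives $g(t)=\frac12\int(a+tb)_+^2\,d\nu$. Taking $(x,y)=(\pm1,0)$ and $(0,\pm1)$ there shows that $\int(a^2+b^2)\,d\nu<\infty$. Hence $g'(t)=\int b\,(a+tb)_+\,d\nu$.

Let $\ell(a,b)$ be the length of the interval $\{t\in(0,1)\mid a+tb>0\}$, and let $m(a,b)$ be the number of points of $\{0,1\}$ in its closure. Compute $g''(0)$ from the right and $g''(1)$ from the left, by dominated convergence. We obtain
\[
g'(1)-g'(0)=\int b^2\ell\,d\nu,\qquad g''(0)+g''(1)=\int b^2m\,d\nu .
\]
Now $m=0$ if $\ell=0$, $m=1$ if $0<\ell<1$, and $m=2$ if $\ell=1$. The second integral is therefore strictly larger than the first unless both vanish. This contradicts \eqref{eq:two}.
\end{proof}

So the minimal periods of nontrivial cycles through nonsingular matrices are exactly $3,4,5,\dots$ For the rank, we localize the contraction argument of \cite[Theorems 3.2 and 4.2]{ABH}.

\begin{proposition}[Sufficient condition for convergence]\label{prop:good}
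Let $C$ be a correlation matrix with $\|Q\circ Q\|_2<1/2$. For every $G$ with unit diagonal that is close enough to $C$, iteration \eqref{eq:newton} started at $y^0=0$ is well defined and converges to a solution of \eqref{eq:F}, for any choice of Clarke Jacobians.
\end{proposition}

\begin{proof}
Fix $\beta$ with $\|Q\circ Q\|_2<\beta<1/2$. For nonsingular $X$, \eqref{eq:forms} gives
\[
h^T(\Id-H(X))h=\sum_{a,b}(1-\Omega_{ab})\tilde h_{ab}^2 .
\]
As $X\to C$, the coefficient $1-\Omega_{ab}$ tends to zero unless both $\lambda_a$ and $\lambda_b$ tend to zero. The latter pairs contribute at most $\|Q(X)\Diag(h)Q(X)\|^2$, with $Q(X)$ as in the proof of Lemma~\ref{lem:limit}. Hence $(1-\beta)\Id\preceq H(X)\preceq\Id$ on an open ball around $C$. Taking limits and convex combinations extends these bounds to all Clarke Jacobians on that ball.

By the mean value theorem, for $G$ near $C$ and $y,y'$ in a fixed ball around $0$, we have $F_G(y)-F_G(y')=\overline H(y-y')$ for some $\overline H$ satisfying the same bounds. So $y\mapsto y-F_G(y)$ is $\beta$-Lipschitz there. It moves the origin by $\|\diag G_-\|\leq\|G-C\|$. For $G$ close to $C$, it thus has a fixed point $\overline y$ with $\|\overline y\|\leq\|G-C\|/(1-\beta)$. Finally,
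\[
\|y^{k+1}-\overline y\|=\|H(X^k)^{-1}(H(X^k)-\overline H)(y^k-\overline y)\|\leq\frac{\beta}{1-\beta}\|y^k-\overline y\| .
\]
By induction $\|y^k\|\leq2\|\overline y\|$, so the estimates apply for all $k$, and $y^k\to\overline y$.
\end{proof}

By the Schur--Horn theorem, for each $1\leq r\leq n$ there is a projector $\Pi$ of rank $r$ with constant diagonal. Then $C=(n/r)\Pi$ is a correlation matrix, and $\|Q\circ Q\|_2\leq1-r/n$ by \eqref{eq:QQ}. Proposition~\ref{prop:good} applies to it when $r>n/2$. Consequently, Theorem~\ref{thm:main} is false for any $\rho_p>1/2$.

The bound on $\|\overline y\|$ in the last proof needs only $\beta<1$, so it holds at every $C$. Theorem~\ref{thm:main} therefore also shows that the radius of local convergence of \eqref{eq:newton} has no positive lower bound as $G$ varies near a correlation matrix of sufficiently low rank.

\section{A lower bound for the diagonal iteration}\label{sec:diag}

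We turn to iteration \eqref{eq:diag}. By \eqref{eq:forms}, passing from $H$ to $D$ amounts to replacing $\Omega_{ab}$ by $1/2$ for eigenvalues of opposite signs. When the noise is small, the true value can be close to $1$. The step is then almost twice too long in some directions, and the iterates oscillate.

\begin{theorem}[Rate of convergence for small noise]\label{thm:diag}
Let $C$ be a correlation matrix of order $n$ and rank $r$ such that $\Pi$ has constant diagonal and $n>\max\{2r,\,r(r+1)/2\}$. There are a nonempty open set $\mathcal U\subset\sym^n_0$ and constants $0<\alpha_0<c<1$ with the following property. For $G=C+\alpha R$ with $R\in\mathcal U$ and $0<\alpha<\alpha_0$, iteration \eqref{eq:diag} started at $y^0=0$ is well defined and satisfies
\[
c\,\alpha\,(1-\alpha/c)^k\leq\|F_G(y^k)\|\leq c^{-1}\alpha\,(1-c\alpha)^k,\qquad k\in\N .
\]
\end{theorem}

\begin{proof}
Let $T_{\alpha,R}$ be the iteration map in the variable $w=y/\alpha$. Consider the region where $Q(R+\Diag w)Q$ is negative definite on $\ker C$. There $\Pi(Y_R(w))=\Pi$, and
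\[
\Phi_{0,R}(w)=H_0w-\diag(QRQ),\qquad H_0=\Id-Q\circ Q=\tfrac{2r}{n}\Id-\Pi\circ\Pi\succ0 .
\]
By Lemma~\ref{lem:limit}, $T_{\alpha,R}(w)$ extends analytically to $\alpha=0$ in this region. The limit $T_{0,R}(w)=w-\frac nr\Phi_{0,R}(w)$ is affine, with linear part
\[
A=\tfrac nr\,\Pi\circ\Pi-\Id .
\]
The matrix $\frac nr\Pi\circ\Pi$ is positive semidefinite and stochastic. So $A$ has its spectrum in $[-1,0]$. Its eigenspace for $-1$ is
\[
\mathcal L=\ker(\Pi\circ\Pi)=\{h\mid\Pi\Diag(h)\Pi=0\},
\]
which is nonzero because $n>r(r+1)/2$. On $\mathcal L^\perp$, the norm of $A$ is at most $1-\gamma$ for some $\gamma>0$.

\emph{Upper bound.} Let $R^*=C-\Id$ and $w^*=(1-n/r)e$. Then $QR^*Q=-Q$ and $Y_{R^*}(w^*)=\Pi-\frac nrQ$. Hence $0$ and $w^*$ lie in the region above, $\Phi_{0,R^*}(w^*)=0$, and $T_{0,R^*}(0)=w^*$. From now on $(\alpha,R)$ is near $(0,R^*)$, and constants are independent of $\alpha$, $R$ and $k$. The implicit function theorem gives a zero $\overline w=\overline w(\alpha,R)$ of $\Phi_{\alpha,R}$ near $w^*$. Since $T_{0,R}$ is affine, there is a constant $L$ such that
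\begin{equation}\label{eq:T}
\|T'_{\alpha,R}-A\|_2\leq L\alpha,\qquad\|T''_{\alpha,R}\|_2\leq L\alpha
\end{equation}
on a fixed ball around $w^*$.

Let $\overline X=G+\alpha\Diag\overline w$, $H=H(\overline X)$ and $D=D(\overline X)$. By Lemma~\ref{lem:limit}, the positive eigenvalues of $\overline X$ are close to those of $C$, and the negative ones, divided by $\alpha$, are close to $-n/r$. For eigenvalues of opposite signs we thus have $1/2\leq\Omega_{ab}\leq1-c_1\alpha$, with $c_1>0$. Now \eqref{eq:forms} gives
\[
D\preceq H\preceq(2-2c_1\alpha)D .
\]
So $T'_{\alpha,R}(\overline w)=\Id-D^{-1}H$ has norm at most $1-2c_1\alpha$ with respect to $\|h\|_D=(h^TDh)^{1/2}$. This norm is uniformly equivalent to the Euclidean one, because $D$ is close to $\frac rn\Id$.

By \eqref{eq:T}, the map $T_{\alpha,R}$ is then a contraction with constant $1-c_1\alpha$ on a $D$-ball around $\overline w$ whose radius does not depend on $(\alpha,R)$. The first iterate $w^1=T_{\alpha,R}(0)$ lies in this ball, since both $w^1$ and $\overline w$ tend to $w^*$ as $(\alpha,R)\to(0,R^*)$. Hence $\|w^k-\overline w\|=O((1-c_1\alpha)^k)$.

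\emph{Lower bound.} Let $\xi_k$ and $\eta_k$ be the norms of the components of $w^k-\overline w$ in $\mathcal L$ and $\mathcal L^\perp$. Fix a unit vector $h\in\mathcal L$ and put $W=Q\Diag(h)Q$. At $\alpha=0$ we have $w^1-\overline w=-A\overline w$ and $\overline w=H_0^{-1}\diag(QRQ)$. Since $Ah=-h$ and $H_0h=\frac{2r}nh$,
\[
h^T(w^1-\overline w)=h^T\overline w=\tfrac{n}{2r}\langle W,R\rangle .
\]
Put $\sigma=1-2r/n\in(0,1)$. Then $\diag W=(Q\circ Q)h=\sigma h$ and $\|W\|^2=\sigma>\sigma^2$, so $W$ is not diagonal. Thus $R\mapsto\langle W,R\rangle$ is a nonzero functional on $\sym^n_0$. Let $\mathcal U$ be a small open ball close to $R^*$ on whose closure this functional does not vanish. For $R\in\mathcal U$ and small $\alpha$, we then have $\xi_1\geq c_2>0$ and $\eta_1\leq\kappa\xi_1$, for constants $c_2$ and $\kappa>0$.

Suppose that $k\geq1$ and $\eta_k\leq\kappa\xi_k$. By \eqref{eq:T},
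\[
\xi_{k+1}\geq\big(1-L(1+\kappa)\alpha\big)\xi_k,\qquad
\eta_{k+1}\leq\big((1-\gamma)\kappa+L(1+\kappa)\alpha\big)\xi_k .
\]
If $L(1+\kappa)^2\alpha\leq\gamma\kappa$, these inequalities imply $\eta_{k+1}\leq\kappa\xi_{k+1}$. By induction,
\[
\|w^k-\overline w\|\geq\xi_k\geq c_2\big(1-L(1+\kappa)\alpha\big)^{k-1},\qquad k\geq1 .
\]

On the ball containing these iterates, $\Phi'_{\alpha,R}$ is close to $H_0\succ0$. So for $k\geq1$, $\|F_G(y^k)\|$ lies between two positive constant multiples of $\alpha\|w^k-\overline w\|$. Also, $F_G(0)/\alpha$ is close to $\diag Q\neq0$. Both claimed bounds follow by taking $c$, and then $\alpha_0$, small enough.
\end{proof}

Theorem~\ref{thm:diag} applies to $C=ee^T$ for $n\geq3$, and to $C_{ij}=\cos(\pi(i-j)/n)$ for $n\geq5$. Given a small tolerance $\varepsilon$, choose $\alpha=2\varepsilon/c$. Bernoulli's inequality then gives
\[
\|F_G(y^k)\|>\varepsilon\qquad\text{for all }k<\frac{c^2}{4\varepsilon}.
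\]
Thus no bound of order $\log(1/\varepsilon)$ holds for \eqref{eq:diag}, even in a fixed dimension and on a bounded set of data.

One may try to remove the oscillation by multiplying the step by a constant $\omega>0$. When the solution matrix $\overline X=G+\Diag\overline y$ is nonsingular, the linearization of the damped iteration is $\Id-\omega D(\overline X)^{-1}H(\overline X)$. Since $H(\overline X)e=\diag\Pi(\overline X)=D(\overline X)e$, its spectral radius can be less than one only if $\omega<2$. The next result shows that, for every such $\omega$, the spectral radius is at least $1-O(r/n)$ for some data near any correlation matrix of rank $r$.

\begin{proposition}
Let $C$ be a correlation matrix of order $n$ and rank $r<(n-1)/4$, and let $\delta>0$. There is a matrix $G$ with unit diagonal and $\|G-C\|<\delta$ for which $\overline X$ is nonsingular and $D(\overline X)^{-1}H(\overline X)$ has an eigenvalue at most $4r/(n-1)+\delta$.
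\end{proposition}

\begin{proof}
After a permutation, we may assume $\Pi_{11},\Pi_{22}\leq r/(n-1)$. Let $x=(1,1,0,\dots,0)^T/\sqrt2$. Then $x^T\Pi x<1$, so $v=Qx/\|Qx\|$ is defined. For $t>0$, let $C_t=S_t(C+txx^T)S_t$, where the positive diagonal matrix $S_t$ makes the diagonal equal to $e$. As $t\to0$, we have $S_t\to\Id$ and $\Pi(C_t)\to\Pi+vv^T\succeq xx^T$. Put
\[
\overline X=C_t-\sqrt t\,(\Id-\Pi(C_t)),
\]
and obtain $G$ from $\overline X$ by resetting the diagonal to $e$. Since $\overline X_+=C_t$, the matrix $\overline X$ corresponds to a solution of \eqref{eq:F}. Moreover, $G\to C$.

The matrix $\overline X$ has $r$ positive eigenvalues bounded away from zero. It has one more positive eigenvalue, of size $O(t)$, whose eigenprojector tends to $vv^T$. All its other eigenvalues equal $-\sqrt t$. By \eqref{eq:forms},
\[
h^TH(\overline X)h\to\|h\|^2-\|Q\Diag(h)Q\|^2+\big(h^T(v\circ v)\big)^2\leq2\sum_i\Pi_{ii}h_i^2+\big(h^T(v\circ v)\big)^2 .
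\]
Choose a unit vector $h$ supported on the first two coordinates and orthogonal to $v\circ v$. The limit above is then at most $2r/(n-1)$, while the limit of $h^TD(\overline X)h$ is at least $1/2$. The Rayleigh quotient gives the claim for small $t$.
\end{proof}

\section{Concluding remarks}

The global convergence results of \cite{ABH} do not extend to the nearest correlation matrix problem, even for data arbitrarily close to a correlation matrix. From the standard starting point, the Newton iteration is attracted to cycles on open sets of data near every correlation matrix of sufficiently low rank. Some safeguard, such as the line search of \cite{QS}, is therefore necessary. The diagonal iteration has no linear rate that is uniform in the noise level. These are worst-case statements for exact iterations near singular matrices, and they do not conflict with the random experiments reported in \cite{ABH}. Our proof gives no useful numerical value for $\rho_p$. Its best value, which lies in $(0,1/2]$, remains open, and so does the smallest order $n$ for which \eqref{eq:newton} can cycle.

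\end{document}
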